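# The Star Number of Ball Coverings and the Cost of Complete Sampling in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panasoff and Solovey ask for $(\delta,\varepsilon)$-complete sample sets that minimize the number, or the total length, of the roadmap edges at a sample, for a prescribed connection radius. We determine the exponential rate of both minima for every fixed $\varepsilon>0$ as the dimension $d$ tends to infinity, with the cost measured at the worst sample. The optimal number of edges is $K(\varepsilon)^{d+o(d)}$, where

$$K(\varepsilon)=\max\left\{\frac{2(1+\varepsilon)}{\sqrt{1+\varepsilon^2}},\ \frac{2}{\sqrt{2\varepsilon+\varepsilon^2}}\right\}.$$

Lattices attain this rate, and no other sample set improves on it. The main step is a lower bound in discrete geometry: for every real $k\ge2$, every covering of $\mathbb R^d$ by unit balls has a center with at least $k^{d-o(d)}$ centers within distance $k$. For $k=2$, this extends the exponent in the Erdős–Rogers star-number bound from lattice coverings to all coverings by equal balls.

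## I. Introduction

Sampling-based planners search a graph whose vertices are sampled configurations and whose edges join nearby samples. Tsao et al. [2] introduced $(\delta,\varepsilon)$-completeness, a finite-sample guarantee that this graph approximates the shortest path of clearance $\delta$ within a factor $1+\varepsilon$. They showed that every sufficiently fine cover of space has this property. Their work and that of Dayan et al. [3] bound the total number of samples.

Panasoff and Solovey [1] consider the work done at a single sample. They define *sample complexity*, the number of samples within the connection radius, and *collision-check complexity*, the total length of the corresponding edges. They pose the problem of minimizing each, and estimate both for covers derived from $\mathbb Z^d$, $D_d^*$ and $A_d^*$. This leaves open how much could be gained from a better lattice, a non-lattice cover, or a complete set that is not such a cover.

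Volume does not answer these questions. If unit balls around the samples cover space, a *randomly placed* ball of radius $k$ contains at least $k^d$ samples on average. A ball *centered at a sample* is not randomly placed, and repulsion between samples could make it much emptier.

The closest earlier work concerns $k=2$. The largest number of balls meeting one ball, itself included, is called the *star number* of the covering. Erdős and Rogers [4] proved that it is at least $2^{d+1}-1$ for lattice coverings by any symmetric convex body (see [5] for extensions within the lattice setting). Counting cosets similarly gives $\lfloor k\rfloor^d$ lattice points within distance $k$. These arguments need the group structure, and they lose an exponential factor when $k$ is not an integer.

For arbitrary coverings, the best earlier argument we know uses packings. If each center has at most $S$ centers within distance $k$, greedy coloring splits the centers into $S$ packings of balls of radius $k/2$. Hence $S\ge(k/2)^d/\Delta_d$, where $\Delta_d$ is the optimal packing density. The Kabatiansky–Levenshtein bound [6] gives $S\ge(0.757k)^d$ for large $d$, and recent packing bounds [7] raise the constant. This route reaches $k^{d-o(d)}$ only if $\Delta_d=2^{-d+o(d)}$, which is not known.

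**Contribution.** We prove the bound $k^{d-o(d)}$ unconditionally, for all coverings by unit balls and all real $k\ge2$ (Theorem 1). It holds even if the balls cover only a fraction $e^{-d^{1/4}}$ of space, which lets us apply it to every complete sample set. We then show that suitable lattices are complete at the matching cost (Theorem 2). Together, these results determine the exponential rate of both problems of [1], at the radius prescribed there and for fixed $\varepsilon$ (Theorem 3). All three theorems concern sufficiently large $d$.

**Organization.** Section II gives definitions and the results we quote. Section III proves the lower bound for coverings, and Section IV gives the construction. Section V combines them. Section VI discusses limitations.

## II. Preliminaries

Let $\mathcal B_R(p)$ be the closed Euclidean ball of radius $R$ around $p$, and let $\mathcal B_R=\mathcal B_R(0)$. Sample sets are locally finite subsets of $\mathbb R^d$. The *upper density* of a measurable set $S$ is $\limsup_{L\to\infty}\operatorname{vol}(S\cap\mathcal B_L)/\operatorname{vol}(\mathcal B_L)$.

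### A. Roadmaps and completeness

A planning problem consists of a free space $\mathcal C_f\subseteq\mathbb R^d$ and points $q_s,q_g\in\mathcal C_f$. A path is *$\delta$-clear* if its closed $\delta$-neighborhood lies in $\mathcal C_f$. The roadmap of a sample set $\mathcal X$ and radius $r$ has vertex set $(\mathcal X\cup\{q_s,q_g\})\cap\mathcal C_f$. Two vertices are adjacent if the segment between them lies in $\mathcal C_f$ and has length at most $r$.

**Definition 1** ([2]). The pair $(\mathcal X,r)$ is *$(\delta,\varepsilon)$-complete* if, whenever a problem has a $\delta$-clear path of length $L$ from $q_s$ to $q_g$, its roadmap joins them by a path of length at most $(1+\varepsilon)L$.

A set $\mathcal X$ is a *$\beta$-cover* if $\mathcal X+\mathcal B_\beta=\mathbb R^d$. Put

$$\beta^*=\frac{\delta\varepsilon}{\sqrt{1+\varepsilon^2}},\qquad r^*=\frac{2\delta(1+\varepsilon)}{\sqrt{1+\varepsilon^2}}.$$

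As in [1], we call $\mathcal X$ complete if $(\mathcal X,r^*)$ is. Every $\beta^*$-cover is complete [2].

### B. Problem definition

The sample complexity and collision-check complexity of $\mathcal X$ are

$$SC(\mathcal X)=\sup_{x\in\mathcal X}|\mathcal X\cap\mathcal B_{r^*}(x)|,\qquad CC(\mathcal X)=\sup_{x\in\mathcal X}\sum_{z\in\mathcal X\cap\mathcal B_{r^*}(x)}\|z-x\|.$$

In [1], these quantities are evaluated at the origin, which represents every point of a lattice. The supremum agrees with that definition for lattices. For general sets, it prevents one exceptional sample from determining the cost.

**Problem** ([1, Problems 1 and 2]). Minimize $SC$, and minimize $CC$, over $(\delta,\varepsilon)$-complete sets.

### C. Analytic tools

All integrals and convolutions on $\mathbb R^d$ use the measure $\mu=(d/2\pi)^{d/2}\operatorname{vol}$. The centered Gaussian with covariance $(t/d)I$ then has density

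$$\gamma_t(y)=t^{-d/2}e^{-d\|y\|^2/(2t)},$$

and $\gamma_s*\gamma_t=\gamma_{s+t}$. We have $\mu(\mathcal B_R)=\omega R^d$, where Stirling's formula gives $\omega\ge e^{d/2}/d$ for $d\ge4$. We assume $d\ge4$ throughout, and write

$$w_t(A,A')=\int_A\int_{A'}\gamma_t(y-y').$$

Besides standard Gaussian and chi-square tail bounds, we use three known results.

**Fact 1** (Riesz rearrangement [8, Theorem 3.7]). Replacing $A$ and $A'$ by origin-centered balls of the same respective measures does not decrease $w_t(A,A')$.

**Fact 2** (Borell's reverse hypercontractivity [9]). Let $Y,Y'$ be centered, jointly Gaussian vectors, each with covariance $cI$, and with cross-covariance $\rho cI$, where $0<\rho<1$. For bounded measurable $f,f'\ge0$,

$$\big(\mathbb E[f(Y)f'(Y')]\big)^{1-\rho}\ge\mathbb E[f(Y)^{1-\rho}]\;\mathbb E[f'(Y')^{1-\rho}].$$

This is the Gaussian version of the two-function form in [10, Corollary 3.3].

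**Fact 3** (Ordentlich, Regev and Weiss [11, Theorem 1.3], rescaled). For $d>25$ and $b>0$, there are a lattice $\Lambda$ and a positive number $n_0=O(d^3)$ such that, for all $p\in\mathbb R^d$ and $R\ge b$,

$$\tfrac12n_0(R/b)^d\le|\Lambda\cap\mathcal B_R(p)|\le\tfrac32n_0(R/b)^d.$$

## III. Neighbors in ball coverings

**Theorem 1** (Neighbor bound). *There are absolute constants $C,d_0$ with the following property. Let $d\ge d_0$, $k\ge2$ and $\beta>0$. Suppose that $\mathcal X+\mathcal B_\beta$ has upper density at least $e^{-d^{1/4}}$. Then for some $x\in\mathcal X$,*

$$\big|\{z\in\mathcal X:\ k\beta/2\le\|z-x\|\le k\beta\}\big|\ \ge\ k^de^{-Cd/\log d}.$$

We divide the covered region into cells, one per sample, and take a Gaussian step from a random covered point. Apart from atypical steps, two cells whose samples are at distance $k\beta$ exchange at most about $k^{-d}$ times the geometric mean of their measures. We then find a step size that moves substantial mass between cells at nearly this distance. Many such pairs must therefore exist.

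### A. Gaussian steps between two cells

Fix $t>0$ and $0<u\le1/2$. For a set $V$ of finite positive measure, define $N_V$, $\phi_V$ and $H_V$ by

$$\mu(V)=\omega N_V^{d/2},\qquad \phi_V=e^{ud}\Big(\frac{N_V}{N_V+t}\Big)^{d/2},\qquad H_V=\{\mathbf 1_V*\gamma_t>\phi_V\}.$$

The first lemma says that a step from $V$ rarely lands where its density is unusually high. It is a tail analogue of the entropy power inequality.

**Lemma 1.** $w_t(V,H_V)\le d\,e^{-du^2/2}\mu(V)$.

*Proof.* Write $N=N_V$ and $R=e^{-u}\sqrt{N+t}$. Markov's inequality gives $\mu(H_V)\le\mu(V)/\phi_V=\mu(\mathcal B_R)$. Also,

$$\mathbf 1_{\mathcal B_{\sqrt N}}\le(eN)^{d/2}\gamma_N\le d\,\mu(V)\gamma_N.$$

By Fact 1,

$$w_t(V,H_V)\le d\,\mu(V)\int_{\mathcal B_R}\gamma_{N+t}=d\,\mu(V)\Pr[\chi_d^2\le e^{-2u}d].$$

The probability is at most $\exp\big(-\frac d2(e^{-2u}-1+2u)\big)\le e^{-du^2/2}$. ∎

The next lemma says that two large subsets of one ball must exchange mass.

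**Lemma 2.** *Let $\rho=1/(1+t)$. If $A$ and $A'$ lie in a common ball of radius $R$, then*

$$w_t(A,A')^{1-\rho}\ge\mu(A)\mu(A')\,(1+t)^{-d}\,(2+t)^{(1+\rho)d/2}\,e^{-2\rho dR^2}.$$

*Proof.* Center the ball at the origin. Let $(Y,Y')$ have density

$$\gamma_1(y)\gamma_t(y-y')\gamma_1(y')/Z,\qquad Z=\gamma_{2+t}(0)=(2+t)^{-d/2}.$$

This Gaussian pair has correlation $\rho$, and both marginals have density $\gamma_1\gamma_{1+t}/Z$. Take $f=\mathbf 1_A/\gamma_1$ and $f'=\mathbf 1_{A'}/\gamma_1$. Then $\mathbb E[f(Y)f'(Y')]=w_t(A,A')/Z$, while

$$\mathbb E[f(Y)^{1-\rho}]=\frac1Z\int_A\gamma_1^{\rho}\gamma_{1+t}\ge\frac{\mu(A)}Z(1+t)^{-d/2}e^{-\rho dR^2}.$$

The corresponding bound holds for $f'$. Apply Fact 2. ∎

Outside the high-density sets, this lower bound turns into an upper bound.

**Lemma 3** (Two-cell bound). *Let $t\ge2$, $\eta\ge0$ and $x\ne z$. Let $V\subseteq\mathcal B_{\sqrt{1+\eta}}(x)$ and $V'\subseteq\mathcal B_{\sqrt{1+\eta}}(z)$ have positive measure. Suppose that $A\subseteq V\setminus H_{V'}$, that $A'\subseteq V'\setminus H_V$, and that every $y\in A\cup A'$ satisfies*

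$$\|y-x\|^2+\|y-z\|^2\le(1+\eta)(2+t).\tag{1}$$

*Then*

$$w_t(A,A')\le d\,e^{2(u+\eta)d}\,\|x-z\|^{-d}\sqrt{\mu(V)\mu(V')}.$$

*Proof.* Write $w=w_t(A,A')$, $s=\|x-z\|$, $N=N_V$, $N'=N_{V'}$ and $\rho=1/(1+t)$. We may assume $w>0$.

By (1) and the parallelogram law, $A\cup A'$ lies in a ball around $(x+z)/2$ whose radius satisfies

$$2R^2=(1+\eta)(2+t)-s^2/2.$$

Since $A$ avoids $H_{V'}$, we have $w\le\mu(A)\phi_{V'}$. Likewise, $w\le\mu(A')\phi_V$. The weighted AM–GM inequality gives $N+t\ge(1+t)N^\rho$, and similarly for $N'$. Therefore

$$\mu(A)\mu(A')\ge\frac{w^2}{\phi_V\phi_{V'}}\ge w^2e^{-2ud}(1+t)^d(NN')^{-(1-\rho)d/2}.$$

Substituting this into Lemma 2 gives

$$w^{1+\rho}\le e^{2ud}(NN')^{(1-\rho)d/2}(2+t)^{-(1+\rho)d/2}e^{2\rho dR^2}.$$

Since $\frac{\rho}{1+\rho}=\frac1{2+t}$ and $\frac{1-\rho}{1+\rho}=\frac t{2+t}$, we obtain

$$w\le e^{(2u+1+\eta)d}\,(NN')^{\frac t{2+t}\cdot\frac d2}\,\gamma_{2+t}(x-z).\tag{2}$$

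The assumption $t\ge2$ gives $\frac t{2+t}\in[\frac12,1]$. As $N,N'\le1+\eta$,

$$(NN')^{\frac t{2+t}\cdot\frac d2}\le e^{\eta d/2}(NN')^{d/4}\le d\,e^{(\eta-1)d/2}\sqrt{\mu(V)\mu(V')}.$$

Maximizing over the variance gives $\gamma_{2+t}(x-z)\le s^{-d}e^{-d/2}$. Insert these two bounds into (2). ∎

### B. Choosing the step size

We now work under the hypotheses of Theorem 1. For the rest of this section, $d$ exceeds a sufficiently large absolute constant. Put

$$J=\lfloor\tfrac16\log_2d\rfloor,\qquad \xi=1/J,\qquad \eta=11\xi.$$

Rescale so that $\beta^2=1+\eta$, and set $r=k\beta$ and $\kappa=(1-5\xi)r^2$.

For a large $L$, let $U=(\mathcal X\cap\mathcal B_L)+\mathcal B_\beta$. Partition $U$ into finitely many measurable cells $V_x\subseteq\mathcal B_\beta(x)$, and discard those of measure zero. For $y\in V_x$, let $a(y)=y-x$. On $U\times U$, define

$$P_t(E)=\frac1{\mu(U)}\iint_E\gamma_t(y-y'),\qquad D(y,y')=\|a(y)-a(y')\|^2.$$

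The measure $P_t$ is symmetric and has total mass at most one.

We can choose $L$ so that

$$P_t(U\times U)\ge\tfrac12e^{-d^{1/4}}\qquad\text{for all }0<t\le\kappa.\tag{3}$$

Indeed, as $L\to\infty$, all but a vanishing fraction of the mass of $\mathbf 1_U*\gamma_{t/2}$ lies in $\mathcal B_{L+\sqrt L}$, uniformly in these $t$. By Cauchy–Schwarz,

$$P_t(U\times U)=\frac1{\mu(U)}\int(\mathbf 1_U*\gamma_{t/2})^2\ge(1-o(1))\frac{\mu(U)}{\mu(\mathcal B_L)}.$$

Since $U\supseteq(\mathcal X+\mathcal B_\beta)\cap\mathcal B_{L-\beta}$, the density hypothesis gives (3) for a suitable $L$.

The squared distance between the samples of $y$ and $y'$ is typically close to $t+D$. The variable $D$ need not concentrate, so adjusting the mean of $t+D$ would not suffice.

**Lemma 4.** *There is $t\in[2,\kappa]$ with $P_t\big(|t+D-\kappa|\le17\xi\big)\ge e^{-4\sqrt d}$.*

*Proof.* For $\lambda>0$, define

$$\Phi_\lambda(t)=\int e^{-\lambda D}\,dP_t,\qquad m_\lambda(t)=-\lambda^{-1}\log\Phi_\lambda(t).$$

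Cauchy–Schwarz gives $m_{2\lambda}\le m_\lambda$.

*Dependence on $t$.* We use the positive definiteness of the Gaussian kernel, as in Schoenberg [12]. Summing over multi-indices $\alpha$,

$$e^{-\lambda\|a-a'\|^2}=\sum_\alpha\psi_\alpha(a)\psi_\alpha(a'),\qquad \psi_\alpha(a)=e^{-\lambda\|a\|^2}\sqrt{\frac{(2\lambda)^{|\alpha|}}{\alpha!}}\;a^\alpha.$$

Let $f_\alpha(y)=\psi_\alpha(a(y))$ on $U$, and let $f_\alpha=0$ elsewhere. Then $\sum_\alpha f_\alpha^2=\mathbf 1_U$, and

$$\Phi_\lambda(t)=\frac1{\mu(U)}\sum_\alpha\int f_\alpha\,(f_\alpha*\gamma_t).$$

By Plancherel's theorem, each term is nonnegative, and $\Phi_\lambda(t)=\int e^{-tv}\,d\nu(v)$ for a probability measure $\nu$ on $[0,\infty)$. Thus $m_\lambda$ is continuous and nondecreasing, with $m_\lambda(0+)=0$. By Hölder's inequality, $m_\lambda(t)/t$ is nonincreasing.

Keeping only the term $\alpha=0$ gives $\Phi_\lambda(t)\ge e^{-2\lambda\beta^2}P_t(U\times U)$. By (3),

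$$m_\lambda(t)\le2\beta^2+\xi\le3\qquad(\lambda\ge d^{1/3},\ t\le\kappa).\tag{4}$$

*Choice of scale.* For $0\le j\le J$, let $\lambda_j=2^jd^{1/3}\le\sqrt d$. Let $t_j\in(0,\kappa]$ be the unique solution of $t+m_{\lambda_j}(t)=\kappa$. The sequence $t_j$ is nondecreasing and lies in $[\kappa-3,\kappa]$. Since $k\ge2$, inequality (4) also gives

$$t_j\ge\kappa-2\beta^2-\xi\ge2(1+11\xi)(1-10\xi)-\xi\ge2.$$

Choose $j<J$ with $t_{j+1}-t_j\le3\xi$. Write $t=t_j$, $t'=t_{j+1}$, $\lambda=\lambda_j$ and $m=m_\lambda(t)=\kappa-t$. As $\kappa/t'\le5/2$,

$$m_{2\lambda}(t)\ge\frac t{t'}\,m_{2\lambda}(t')=m-\frac\kappa{t'}(t'-t)\ge m-8\xi.$$

*Localization.* The total integral of $e^{-\lambda D}$ is $e^{-\lambda m}$. The region $D>m+17\xi$ contributes at most $e^{-\lambda m-17\lambda\xi}$. The region $D<m-17\xi$ contributes at most

$$e^{\lambda(m-17\xi)}\Phi_{2\lambda}(t)\le e^{-\lambda m-\lambda\xi}.$$

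Since $\lambda\xi\to\infty$, the remaining region contributes at least $\frac12e^{-\lambda m}$. The integrand is at most one, so this region has measure at least $\frac12e^{-3\sqrt d}\ge e^{-4\sqrt d}$. ∎

### C. From steps to neighbors

*Proof of Theorem 1.* Take $t$ from Lemma 4, and set $u=d^{-1/8}$. For $y\in V_x$ and $y'\in V_z$, write $g=y'-y$, $a=a(y)$ and $a'=a(y')$. Call the pair $(y,y')$ *typical* if

$$\big|\|g\|^2-t\big|\le ut,\qquad|\langle g,a\rangle|\le ut,\qquad|\langle g,a'\rangle|\le ut,\qquad y'\notin H_{V_x},\qquad y\notin H_{V_z}.$$

Under $P_t$, the law of $(y,g)$ is dominated by that of a uniform point of $U$ and an independent Gaussian with density $\gamma_t$. The same holds for $(y',g)$. Since $\|a\|^2,\|a'\|^2\le2\le t$, each of the first three conditions fails on a set of measure at most $2e^{-du^2/8}$. By Lemma 1, summed over cells, each of the last two fails on a set of measure at most $de^{-du^2/2}$.

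Here $du^2=d^{3/4}$. Hence the set $E$ of typical pairs with $|t+D-\kappa|\le17\xi$ satisfies $P_t(E)\ge\frac12e^{-4\sqrt d}$.

Consider a pair in $E$. Since $z-x=g+a-a'$ and $r^2\ge4$,

$$\big|\|z-x\|^2-\kappa\big|\le17\xi+5ut\le5\xi r^2.$$

Consequently,

$$(1-10\xi)r^2\le\|z-x\|^2\le r^2.\tag{5}$$

Moreover, $y'-x=a+g$ and $y-z=a'-g$. At both $y$ and $y'$, the left side of (1) is therefore at most $2\beta^2+(1+3u)t\le(1+\eta)(2+t)$.

Write $x\sim z$ when (5) holds, and let $S$ be the maximum degree of this symmetric relation on the cells. Let $A_{xz}$ consist of the points of $V_x\setminus H_{V_z}$ that satisfy (1). We have shown that $E\subseteq\bigcup_{x\sim z}A_{xz}\times A_{zx}$. Lemma 3 now gives

$$\tfrac12e^{-4\sqrt d}\mu(U)\le d\,e^{2(u+\eta)d}(1-10\xi)^{-d/2}\,r^{-d}\sum_{x\sim z}\sqrt{\mu(V_x)\mu(V_z)}.$$

By AM–GM, the sum over ordered pairs is at most $S\mu(U)$. Since $r\ge k$, we conclude that $S\ge k^de^{-O(d/\log d)}$. By (5), the neighbors counted lie in the required shell. ∎

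**Discussion.** Theorem 1 with $k=2$, together with Fact 3, shows that the least star number of a covering by equal balls is $2^{d+o(d)}$. The lower bound is the new half of this statement.

High degree is also typical. Apply Theorem 1 to the subset of samples that have fewer than $k^de^{-Cd/\log d}$ neighbors within distance $k\beta$. It follows that their $\beta$-balls cover a set of upper density less than $e^{-d^{1/4}}$.

## IV. Lattice-based sample sets

We follow the scheme of [2], [3], which cuts a clear path into arcs and moves the cut points to nearby samples. We choose the displacements nearly orthogonal to the path and to one another, so that they add in squares. A related second-order effect appears in the expected path length for random samples [13].

**Theorem 2** (Complete lattices). *Fix $\varepsilon>0$. For all sufficiently large $d$ and every $\delta>0$, there is a $(\delta,\varepsilon)$-complete lattice $\Lambda$ with*

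$$SC(\Lambda)\le K(\varepsilon)^d\,e^{O_\varepsilon(d^{3/4})}.$$

*Proof.* Rescale so that $\delta=1$, and put

$$\beta_0=\frac{r^*}{K(\varepsilon)}=\min\Big\{1,\ \frac{r^*}2\sqrt{2\varepsilon+\varepsilon^2}\Big\},\qquad r_0=\min\{r^*,5/2\}.$$

Then

$$\beta_0^2\le r_0^2/4,\qquad\beta_0^2\le(2\varepsilon+\varepsilon^2)\,r_0^2/4.\tag{6}$$

The first inequality holds because $r^*>2$. The second is immediate if $r_0=r^*$. Otherwise, $4+8\varepsilon>(r^*)^2>25/4$, so $\varepsilon>9/32$ and $2\varepsilon+\varepsilon^2>16/25$, which suffices.

*The lattice.* Set $\tau=d^{-1/4}$, $\beta^2=\beta_0^2-40\tau$ and $b^2=\beta^2-\tau^2$. Take $\Lambda$ from Fact 3 with this $b$. The bound on $SC(\Lambda)$ follows by setting $R=r^*$.

For every point $p$ and every list of at most $d$ unit vectors $e_j$, there is a vector $v$ with

$$p+v\in\Lambda,\qquad\|v\|\le\beta,\qquad|\langle v,e_j\rangle|\le\tau\ \text{ for all }j.\tag{7}$$

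Indeed, each cap $\{\|v\|\le\beta,\ \pm\langle v,e_j\rangle>\tau\}$ lies in $\mathcal B_b(\pm\tau e_j)$. The caps therefore exclude at most $3dn_0$ lattice points. The ball $\mathcal B_\beta(p)$ contains at least $\frac12n_0(\beta/b)^d\ge\frac12n_0e^{\sqrt d/2}$ lattice points, which is more.

*Chords.* Suppose that an arc of length $\ell$ joins $p$ to $p'$. For $\theta\in[0,1]$, the distance $h$ from $c=(1-\theta)p+\theta p'$ to the arc satisfies

$$h\le\ell\min\{\theta,\ 1-\theta,\ 1/3\}.\tag{8}$$

The endpoints give the first two bounds. For the third, assume $h>0$ and project the arc onto $\mathcal B_h(c)$. This does not increase length, and the image joins antipodal points along the boundary sphere. Hence $\ell\ge3h$.

*Waypoints.* Consider a $1$-clear path of length $L$. If $L\le r_0$, then (8) shows that the segment $q_sq_g$ is a roadmap edge. Otherwise, write $L=2\ell_1+n\ell_2$, where

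$$\ell_2=r_0/\sqrt2,\qquad n=\lfloor(L-r_0)/\ell_2\rfloor.$$

Then $r_0/2\le\ell_1\le(r_0+\ell_2)/2$, so

$$r_0^2/4\le\ell_1^2\le3r_0^2/4<4.7,\qquad\ell_2^2=r_0^2/2<4.\tag{9}$$

Cut the path at $p_0=q_s,p_1,\dots,p_{n+2}=q_g$ into two end arcs of length $\ell_1$ and $n$ inner arcs of length $\ell_2$. Set $v_0=v_{n+2}=0$.

Choose $v_1,\dots,v_{n+1}$ in order by applying (7) at $p_i$. Use the direction of $v_{i-1}$ and the directions from $p_i$ to a $\tau$-net of the two adjacent arcs, omitting zero vectors. There are $O(1/\tau)\le d$ such directions.

It follows that $|\langle v_i,v_{i-1}\rangle|\le\tau$, and that $|\langle v_i,p-p_i\rangle|\le4\tau$ for every $p$ on these two arcs. Thus, for $c,c'$ in their convex hull,

$$|\langle v_i,c-c'\rangle|\le8\tau.\tag{10}$$

We show that the points $p_i+v_i$ form the required roadmap path.

*Length.* For $j\in\{1,2\}$, a segment replacing an arc of length $\ell_j$ has $j$ displaced endpoints. By (10), its squared length is at most

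$$\ell_j^2+j\beta^2+(16j+2)\tau\le\ell_j^2+j\beta_0^2.$$

By (6) and (9), this is at most $r_0^2$ and also at most $(1+\varepsilon)^2\ell_j^2$. Each segment is therefore short enough to be an edge, and the total length is at most $(1+\varepsilon)L$.

*Collisions.* A point of a segment has the form $c+v$, where $c=(1-\theta)p_i+\theta p_{i+1}$ and $v=(1-\theta)v_i+\theta v_{i+1}$. Let $h$ be the distance from $c$ to the corresponding arc. By (10), the squared distance from $c+v$ to that arc is at most

$$Q=h^2+\|v\|^2+16\tau.$$

For an inner arc, (8) and (9) give $h^2\le2\theta(1-\theta)$. Hence

$$Q\le2\theta(1-\theta)+\big((1-\theta)^2+\theta^2\big)(1-40\tau)+17\tau\le1.$$

For the first arc, $v_0=0$. If $\theta\le2/3$, then $Q\le4.7/9+4/9+16\tau\le1$. If $\theta\ge2/3$, then

$$Q\le5(1-\theta)^2+\theta^2-40\tau\theta^2+16\tau\le1.$$

The last arc is symmetric. Every segment thus lies within distance one of the clear path, and is collision-free. ∎

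## V. Sample and collision-check complexity

**Theorem 3** (Optimal rates). *Fix $\varepsilon>0$, and let $d\to\infty$. For every $\delta>0$:*

1. *Over $\beta^*$-covers, the infima of $SC$ and $CC/r^*$ are both $(2+2/\varepsilon)^d\,e^{O(d/\log d)}$.*
2. *Over $(\delta,\varepsilon)$-complete sets, both infima are $K(\varepsilon)^d\,e^{O_\varepsilon(d/\log d)}$.*

*The same estimates hold when the infima are restricted to lattices.*

*Proof.* We always have $CC\le r^*SC$. Conversely, when $k\beta=r^*$, each neighbor supplied by Theorem 1 contributes at least $r^*/2$ to $CC$.

Part 1 follows from Theorem 1 and Fact 3, since $r^*/\beta^*=2+2/\varepsilon$. The upper bound in part 2 is Theorem 2.

For the lower bound, take $\delta=1$ and $\beta_0=r^*/K(\varepsilon)$, and let $\mathcal X$ be complete. Let $I$ be any segment of length $L=(1+1/d)r^*$. Consider the problem whose free space is $I+\mathcal B_1$ and whose start and goal are the endpoints of $I$.

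The endpoints are too far apart to be adjacent. Completeness therefore gives a sample $x\in I+\mathcal B_1$ with

$$\|x-q_s\|+\|x-q_g\|\le(1+\varepsilon)L.$$

Let $p$ be the point of $I$ nearest to $x$, and let $h=\|x-p\|$. For every $q\in I$, we have $\|x-q\|^2\ge h^2+\|p-q\|^2$. By Minkowski's inequality, the sum above is at least $\sqrt{4h^2+L^2}$. Hence

$$h\le\min\Big\{1,\ \frac L2\sqrt{2\varepsilon+\varepsilon^2}\Big\}\le(1+1/d)\beta_0.$$

Set $\beta=(1+2/d)\beta_0$. Then $\mathcal X+\mathcal B_\beta$ contains a piece of $I$ of length $\beta_0/d$. This holds for every translate of $I$. By Fubini's theorem, the upper density of $\mathcal X+\mathcal B_\beta$ is at least

$$\frac{\beta_0}{dL}\ge\frac1{2dK(\varepsilon)}\ge e^{-d^{1/4}}$$

for large $d$. Since $K(\varepsilon)>2$, we also have $k=r^*/\beta=K(\varepsilon)/(1+2/d)\ge2$ for large $d$. Theorem 1 applies, and $k^d\ge e^{-2}K(\varepsilon)^d$. ∎

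**Discussion.** The leading term of the estimate for $A_d^*$ in [1, Theorem 2] has exponential base $\sqrt{\pi e/6}\,(2+2/\varepsilon)$. Table I compares it with the two optimal bases.

*Table I: Exponential bases of sample complexity.*

| $\varepsilon$ | $A_d^*$, leading term in [1] | Best $\beta^*$-cover | Best complete set |
|---|---|---|---|
| 0.1 | 26.25 | 22 | 4.36 |
| 1 | 4.77 | 4 | 2.83 |
| 2 | 3.58 | 3 | 2.68 |
| 10 | 2.62 | 2.2 | 2.19 |

Replacing $A_d^*$ by a better cover can divide the base by $\sqrt{\pi e/6}\approx1.193$, and by no more. Dropping the covering requirement gives a further exponential saving for every $\varepsilon$. This saving is large for small $\varepsilon$ and slight at $\varepsilon=10$, the default in the experiments of [1]. Dropping the lattice structure gives no exponential saving, so a planner can reuse a single neighbor list, as in [1], at the optimal rate.

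The two terms defining $K$ are equal at $\varepsilon\approx0.286$. Below this value, the lower-bound proof needs only the stretch constraint, and it applies unchanged to any finite connection radius. In that range, changing $r^*$ cannot improve the rate of sample complexity either.

## VI. Limitations and future work

**Moderate dimensions.** The error term $O(d/\log d)$ comes from the choice of scale in Lemma 4, and our $d_0$ is very large. The results give no useful numerical bound in the dimensions tested in [1]. We do not know whether the loss in Theorem 1 can be made polynomial for coverings, or whether the exact bound $2^{d+1}-1$ holds without the lattice assumption.

**Explicit lattices.** Fact 3 is proved probabilistically. Theorem 2 therefore supplies neither an explicit generator matrix nor an efficient way to certify one.

**Smaller radii and other bodies.** Lemma 3 needs $t\ge2$, which is the source of the restriction $k\ge2$. By the packing argument in Section I, a covering with exponentially fewer than $k^d$ neighbors per center for some $k<2$ would give packings exponentially denser than $2^{-d}$. Our proof also relies on Euclidean geometry, and does not address non-lattice coverings by other convex bodies.
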